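\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\nF}[1]{\|#1\|_{\mathrm F}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\OSp}{\mathrm{OSp}}
\newcommand{\SSkH}{\mathrm{SSkH}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\sk}{\mathrm{skew}}
\newcommand{\sy}{\mathrm{sym}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{A short proof of the ortho-symplectic perturbation theorem\\ for real normal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the perturbation theorem of Mataigne and Absil for real normal matrices. The theorem concerns the set of all eigenvalues that share a given positive imaginary part. It states that approximate Schur vectors of the skew-symmetric part for this set become, after an ortho-symplectic change of basis, approximate Schur vectors of the matrix itself. Our proof uses only the spectral theorem and one complex polar decomposition. It improves the constant, makes the remainder explicit, and allows the matrix to have real eigenvalues. The formulas of the same authors for the nearest symmetric skew-Hamiltonian and ortho-symplectic matrices are no longer needed for the theorem; we derive both from one identity.
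\end{abstract}

\section{Introduction}
The symmetric and skew-symmetric parts of a normal matrix commute, and several eigensolvers are built on this fact. One may diagonalize the two parts simultaneously~\cite{BBM}, or diagonalize a random combination of them~\cite{HK}. For a real normal matrix $A$, Mataigne and Gallivan~\cite{MG} proposed to decompose the skew-symmetric part $\Omega$ first. In 2026, Mataigne and Absil~\cite{MA} turned this approach into a Jacobi-like algorithm, whose first step is Paardekooper's method~\cite{Paa}.

The delicate case arises when several eigenvalues of $A$ have the same imaginary part $\sigma>0$. The matrix $\Omega$ cannot tell them apart, so its Schur vectors must be rotated to obtain those of $A$. Moreover, the Schur vectors of $\Omega$ are only known approximately. The resulting error was bounded in~\cite[Thm.~4.6]{MG} for an orthogonal rotation. The algorithm of~\cite{MA} uses ortho-symplectic rotations, and the central theorem of its error analysis, \cite[Thm.~A.1]{MA}, gives a bound for this smaller group.

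The proof in~\cite{MA}, which is the only one we know, has several stages. It determines the nearest ortho-symplectic matrix (Theorem~8.2 there). It then bounds the distance to that matrix by three defects, which measure the failure to be orthogonal, to be symplectic, and to commute with the symplectic unit (Theorem~8.3 and Corollary~8.4). Finally, it estimates each defect for a real $2m\times2m$ block, using Sylvester equations.

In this paper, we remove these stages. We expand the approximate Schur vectors in a complex eigenbasis of $A$, where the residuals of $\Omega$ and of $A$ are two weighted sums of the same squares. One polar decomposition then suffices to compare them. For every real normal matrix, and for the full set of its eigenvalues with imaginary part $\sigma>0$, this gives Theorem~\ref{thm:main}. The theorem of~\cite{MA} follows at full strength in Corollary~\ref{cor:MA}.

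The ingredients are classical. Weighted sums in an eigenbasis go back to Hoffman and Wielandt~\cite{HW}, and the alignment of two bases by a polar factor to Davis and Kahan~\cite{DK}. The quadratic estimate~\eqref{eq:quad} appears, for the real block, in~\cite{MG,MA}. The correspondence between real and complex matrices of half the size is standard and is used in~\cite{MA,KM}. Our contribution is to pass to complex form \emph{before} aligning the bases, so that the rotation is ortho-symplectic by construction.

\paragraph{Organization of the paper.} Section~\ref{sec:complex} puts the problem in complex form, and Section~\ref{sec:main} proves the perturbation theorem. Section~\ref{sec:nearest} derives the two nearest-matrix formulas. The May 2026 version of~\cite{MA}, whose numbering we follow, also has a separate statement on the termination of the algorithm. We do not prove that statement as it stands; Appendix~\ref{sec:termination} explains why and proves a thresholded variant.

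\paragraph{Notation.} We write $\sy(A)=\frac12(A+A^\top)$ and $\sk(A)=\frac12(A-A^\top)$. The set $\St(n,k)$ consists of the real $n\times k$ matrices with orthonormal columns. We let $J=\left[\begin{smallmatrix}0&-I_m\\ I_m&0\end{smallmatrix}\right]$, and write $J_2$ for this matrix when $m=1$. Among the real $2m\times 2m$ matrices that commute with $J$, the orthogonal ones form the ortho-symplectic group $\OSp(2m)$, and the symmetric ones form the space $\SSkH(2m)$ of symmetric skew-Hamiltonian matrices.

\section{The problem in complex form}\label{sec:complex}

\subsection{Real and complex matrices}
For $B\in\C^{m\times m}$ and $V=[V_1\ V_2]$ with $V_1,V_2\in\R^{n\times m}$, define
\[
\varphi(B)=\begin{bmatrix}\re B&-\im B\\ \im B&\re B\end{bmatrix},
\qquad \psi(V)=V_1-iV_2 .
\]
The map $\varphi$ is a bijection onto the real matrices that commute with $J=\varphi(iI_m)$. It preserves products and satisfies $\varphi(B^*)=\varphi(B)^\top$. Hence, it maps the unitary matrices onto $\OSp(2m)$ and the Hermitian matrices onto $\SSkH(2m)$. Direct multiplication shows that, for $M\in\R^{n\times n}$,
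\begin{equation}\label{eq:rules}
\nF{\psi(V)}=\nF V,\qquad \psi(MV)=M\psi(V),\qquad \psi(V\varphi(B))=\psi(V)B,
\end{equation}
and that $\psi(V)^*\psi(V)=2I_m$ whenever $V\in\St(n,2m)$.

\subsection{Eigenvalues with a common imaginary part}\label{sec:setting}
Let $A\in\R^{n\times n}$ be normal and let $\Omega=\sk(A)$. By the spectral theorem~\cite[Thm.~2.5.3]{HJ}, there are a unitary matrix $W$ and $\Lambda=\mathrm{diag}(\mu_1,\dots,\mu_n)$ such that $A=W\Lambda W^*$. Since $A^\top=A^*$, we have $\Omega=iW(\im\Lambda)W^*$.

Let $\sigma>0$ be the imaginary part of exactly $m\geq1$ eigenvalues, counted with multiplicity, and number these first:
\[
\im\mu_k=\sigma\iff k\leq m .
\]
Their conjugates have indices $k>m$. The corresponding block of the real Schur form is, up to a permutation,
\[
T=\varphi(\Lambda_m)=\begin{bmatrix}D_m&-\sigma I_m\\ \sigma I_m&D_m\end{bmatrix},
\qquad \Lambda_m=\mathrm{diag}(\mu_1,\dots,\mu_m),\quad D_m=\re\Lambda_m .
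\]
The bound involves an amplification factor, a gap and a spread:
\[
\kappa=\max_{j\leq m<k}\frac{|\mu_k-\mu_j|}{|\im\mu_k-\sigma|},\qquad
g=\min_{k>m}|\im\mu_k-\sigma|>0,\qquad
\delta=\max_{j,k\leq m}|\mu_k-\mu_j| .
\]

\section{The perturbation theorem}\label{sec:main}

\subsection{An explicit bound}
Besides the spectral theorem, we only need the polar decomposition~\cite[Thm.~7.3.1]{HJ}: for every square complex matrix $X$, there is a unitary matrix $U$ such that $XU$ is Hermitian positive semidefinite.

\begin{theorem}\label{thm:main}
Let $A$ be real and normal, and let $\sigma,m,T,\kappa,g,\delta$ be as in Subsection~\ref{sec:setting}. For every $V\in\St(n,2m)$, with $E=\Omega V-\sigma VJ$, we have
\[
\min_{R\in\OSp(2m)}\nF{AVR-VRT}^2\leq\kappa^2\nF E^2+\frac{\delta^2}{2g^4}\nF E^4 .
\]
\end{theorem}

\begin{proof}
The matrix $W^*\psi(V)/\sqrt2$ has orthonormal columns. By the polar decomposition of its top $m\times m$ block, there is a unitary matrix $U$ such that
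\[
Z=(z_{kj}):=\tfrac1{\sqrt2}W^*\psi(V)U=\begin{bmatrix}P\\ Y\end{bmatrix},
\qquad P=P^*\succeq0,\qquad P^2+Y^*Y=I_m .
\]
Take $R=\varphi(U)\in\OSp(2m)$. By~\eqref{eq:rules}, $\psi(ER)=\sqrt2\,iW(\im\Lambda-\sigma I_n)Z$ and $\psi(AVR-VRT)=\sqrt2\,W(\Lambda Z-Z\Lambda_m)$. Therefore,
\begin{equation}\label{eq:sums}
\nF E^2=2\sum_{k,j}|\im\mu_k-\sigma|^2|z_{kj}|^2,\qquad
\nF{AVR-VRT}^2=2\sum_{k,j}|\mu_k-\mu_j|^2|z_{kj}|^2 .
\end{equation}
In the second sum, the rows $k>m$ contribute at most $\kappa^2\nF E^2$, by termwise comparison with the first sum. The terms $k=j$ vanish, so the rows $k\leq m$ contribute at most $2\delta^2\nF{I_m-P}^2$. Finally, $|1-s|\leq|1-s^2|$ for each eigenvalue $s\geq0$ of $P$, and thus
\begin{equation}\label{eq:quad}
\nF{I_m-P}\leq\nF{I_m-P^2}=\nF{Y^*Y}\leq\nF Y^2\leq\frac{\nF E^2}{2g^2},
\end{equation}
where the last inequality comes from the first sum in~\eqref{eq:sums}.
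\end{proof}

\subsection{The theorem of Mataigne and Absil}
In~\cite{MA}, the matrix has no real eigenvalues, and the numbers $a_k,b_k$ below are written $\lambda_k\cos\theta_k$ and $\lambda_k\sin\theta_k$. The condition $b_k\neq\sigma$ for $k>m$ is implicit there, since the bound has $\gamma$ as a denominator.

\begin{corollary}[{contains \cite[Thm.~A.1]{MA}}]\label{cor:MA}
Let $A\in\R^{2p\times2p}$ be normal with eigenvalues $a_k\pm ib_k$, where $b_k>0$ for $k=1,\dots,p$, and $b_k=\sigma$ exactly for $k=1,\dots,m$. Set $D_m=\mathrm{diag}(a_1,\dots,a_m)$ and
\[
\alpha=\max_{j\leq m<k\leq p}|a_k-a_j|,\qquad
\gamma=\min_{m<k\leq p}|b_k-\sigma|,\qquad
\delta=\max_{j,k\leq m}|a_k-a_j|,
\]
with $\alpha=0$ and $\gamma=\infty$ if $m=p$. If $V\in\St(2p,2m)$ satisfies $\nF{\Omega V-\sigma VJ}\leq\eta$, then
\begin{equation}\label{eq:cor}
\min_{R\in\OSp(2m)}\nF{AVR-VRT}\leq
\eta\Bigl(1+\max\Bigl\{\frac\alpha\gamma,\frac\delta{2\sigma}\Bigr\}\Bigr)
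+\frac{\delta\,\eta^2}{\sqrt2\,\min\{\gamma,2\sigma\}^2}.
\end{equation}
In particular, for $\eta=\tau\varepsilon_{\mathrm m}\nF A$, with $A$ and $\tau$ fixed and $\varepsilon_{\mathrm m}\to0$, the minimum is at most
\[
\tau\varepsilon_{\mathrm m}\nF A\Bigl(1+\frac\alpha\gamma+\frac\delta\sigma\Bigr)+\mathrm o(\varepsilon_{\mathrm m}).
\]
\end{corollary}

\begin{proof}
Let $j\leq m<k$. If $\mu_k=a_l-i\sigma$ with $l\leq m$, then $|\re(\mu_k-\mu_j)|\leq\delta$ and $|\im\mu_k-\sigma|=2\sigma$. Otherwise, $\mu_k=a_l\pm ib_l$ with $l>m$. Then $|\re(\mu_k-\mu_j)|\leq\alpha$ and $|\im\mu_k-\sigma|\geq|b_l-\sigma|\geq\gamma$. Hence, $\kappa\leq1+\max\{\alpha/\gamma,\delta/(2\sigma)\}$ and $g\geq\min\{\gamma,2\sigma\}$. Apply Theorem~\ref{thm:main} and $\sqrt{x^2+y^2}\leq x+y$.
\end{proof}

\begin{remark}
The real $2m\times2m$ block used in~\cite{MA} has a component that anticommutes with $J$. This component is of first order in $E$, which is why the distance to $\OSp(2m)$ has to be estimated there. In~\eqref{eq:sums}, it occupies the rows of the conjugate eigenvalues $\bar\mu_1,\dots,\bar\mu_m$. These are ordinary rows $k>m$, with gap $2\sigma$, and they need no separate argument.
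\end{remark}

\begin{remark}
The first-order constant $\kappa$ cannot be lowered if its maximum is attained at a pair $(k,j)$ with $\im\mu_k\notin\{0,-\sigma\}$. To see this, let $w_1,\dots,w_n$ be the columns of $W$. Let $C$ be the matrix $[w_1\ \cdots\ w_m]$ with $w_j$ replaced by $w_j\cos t+w_k\sin t$. Since $\bar w_a$ is an eigenvector for $\bar\mu_a$, we have $w_a^\top w_b=0$ whenever $\im\mu_a+\im\mu_b\neq0$. Thus, $C^*C=I_m$ and $C^\top C=0$, so that $V=\sqrt2\,[\re C\ \ {-\im C}]$ lies in $\St(n,2m)$. For this matrix, $\nF E=\sqrt2\,|\im\mu_k-\sigma|\,|\sin t|$. For every $R=\varphi(U)$ with $U$ unitary,
\[
\nF{AVR-VRT}\geq\sqrt2\,\nF{(I_n-CC^*)ACU}=\sqrt2\,|\mu_k-\mu_j|\,|\sin t\cos t|=\kappa\,|\cos t|\,\nF E .
\]
The claim follows by letting $t\to0$.
\end{remark}

\section{Nearest structured matrices}\label{sec:nearest}
Section~\ref{sec:main} makes no use of the nearest-matrix formulas of~\cite{MA}, but they are of independent interest. Both follow from identity~\eqref{eq:split} below. Its unitary case is the computation in the proof of~\cite[Thm.~8.2]{MA}, and a similar blockwise argument treats skew-symmetric Hamiltonian matrices in~\cite[Lem.~4.2]{KM}. The remaining step is the theorem of Fan and Hoffman~\cite{FH}, whose proof we include.

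\begin{theorem}[{\cite[Thms.~8.1 and 8.2]{MA}}]\label{thm:nearest}
Let $M\in\R^{2m\times2m}$ have $m\times m$ blocks $M_{kl}$. Let
\[
B=\tfrac12(M_{11}+M_{22})+\tfrac i2(M_{21}-M_{12})=U_B\Sigma V_B^*
\]
be a singular value decomposition. In the Frobenius norm, the following statements hold.
\begin{enumerate}
\item[(i)] The unique matrix of $\SSkH(2m)$ nearest to $M$ is $\varphi\bigl(\sy(\re B)+i\,\sk(\im B)\bigr)$.
\item[(ii)] The matrices of $\OSp(2m)$ nearest to $M$ are exactly the matrices $\varphi(C)$, where $C$ is a unitary polar factor of $B$. The squared distance is $2\nF{\Sigma-I_m}^2+\frac14\nF{MJ-JM}^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For every $C\in\C^{m\times m}$, apply the parallelogram law to the diagonal blocks of $M-\varphi(C)$, and then to its off-diagonal blocks. This gives
\begin{equation}\label{eq:split}
\begin{aligned}
\nF{M-\varphi(C)}^2&=2\nF{B-C}^2+\tfrac12\nF{M_{11}-M_{22}}^2+\tfrac12\nF{M_{12}+M_{21}}^2\\
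&=2\nF{B-C}^2+\tfrac14\nF{MJ-JM}^2 .
\end{aligned}
\end{equation}
It remains to minimize $\nF{B-C}$. Over Hermitian matrices, the unique minimizer is the orthogonal projection $\frac12(B+B^*)$, which proves (i). If $C$ is unitary, so is $G=U_B^*CV_B$, and
\[
\nF{B-C}^2=\nF{\Sigma-I_m}^2+2\sum_k\Sigma_{kk}(1-\re G_{kk}).
\]
The last sum is nonnegative. It vanishes if and only if $G\Sigma=\Sigma$, that is, if and only if $B=C(B^*B)^{1/2}$. This proves (ii).
\end{proof}

\section{Conclusion}
The ortho-symplectic perturbation theorem of~\cite{MA} reduces to a comparison of the two sums in~\eqref{eq:sums}, once a complex polar decomposition has made the leading block positive semidefinite. No estimate of the distance to $\OSp(2m)$ is required. The same comparison replaces the sum of the two amplification terms by a maximum, halves the second of them, and gives an explicit quadratic remainder.

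\appendix
\section{Termination of the sweeps}\label{sec:termination}
Theorem~5.2 in the May 2026 version of~\cite{MA} states that Algorithm~5.1 of that paper terminates in exact arithmetic, provided that the routine of its step~III terminates on normal matrices. The proof quotes convergence results for the three inner Jacobi iterations. The revised version presents this subsection as a summary of known results, and quotes Paardekooper's theorem for maximum block-norm pivoting rather than for cyclic sweeps.

For cyclic sweeps, any proof must use a rule for choosing the rotation angles, as Forsythe and Henrici~\cite{FoH} observed in the symmetric case. Their construction carries over. Take $A=(e_1e_3^\top+e_3e_1^\top)\otimes J_2\in\R^{6\times6}$ and visit the block pairs in the order $\{1,2\},\{1,3\},\{2,3\}$. For a zero $4\times4$ pivot submatrix, all angles solve the $2\times 2$ problems in Paardekooper's step, and one solution exchanges the two blocks. With this solution, the nonzero blocks move from $\{1,3\}$ to $\{2,3\}$, to $\{1,2\}$, and back to $\{1,3\}$. They are never the pivot, so the iteration does not converge.

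This example does not refute convergence under a suitable angle rule, and we leave that question open. If small pivots are skipped, as in the threshold method of Pope and Tompkins~\cite{PT}, then no angle rule is needed.

We recall the structure of the algorithm. Its steps I.1, II.1 and II.2 are cyclic Jacobi loops that monitor a matrix $M$, partitioned into blocks. This matrix is, respectively:
\begin{itemize}
\item $\sk(A)$, with $2\times2$ blocks;
\item the projection of Theorem~\ref{thm:nearest}(i) applied to a principal submatrix of $A$, in interleaved ordering, with $2\times2$ blocks;
\item the symmetric part of a principal submatrix of $A$, with $1\times1$ blocks.
\end{itemize}
Call the \emph{weight} of a pivot the sum of the squares of the entries in its two off-diagonal blocks, and let $f$ be the sum of all weights. Given a tolerance $\rho>0$, each loop runs while $f>\rho^2\nF A^2$. The other steps before step~III are finite by construction and apply only orthogonal similarities. Step~III runs until $\mathrm{offschur}(A)\leq\rho\nF A$, where $\mathrm{offschur}$ is the Frobenius norm of the part outside the $2\times2$ diagonal blocks.

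\begin{proposition}
Modify the three loops so that they skip every pivot of weight at most $\rho^2\nF A^2/n^2$. Let every other pivot be annihilated by any orthogonal transformation of its indices, which in step~II.1 must commute with $I_2\otimes J_2$. Assume that the routine of step~III applies orthogonal similarities and terminates on normal matrices. Then, in exact arithmetic and for every normal $A\in\R^{n\times n}$ with $n$ even, the modified algorithm returns an orthogonal $Q$ and $S=Q^\top AQ$ with $\mathrm{offschur}(S)\leq\rho\nF A$.
\end{proposition}

\begin{proof}
In each loop, a similarity applied to $A$ acts on $M$ as the same similarity. In step~II.1, this holds because an ortho-symplectic similarity is an isometry that preserves $\SSkH(2m)$, and so commutes with the projection onto it. Annihilating a pivot preserves the total weight of the other pivots, so it lowers $f$ by the weight of that pivot.

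There are fewer than $n^2$ pivots. A sweep that starts with $f>\rho^2\nF A^2$ therefore cannot skip them all, and it lowers $f$ by more than $\rho^2\nF A^2/n^2$. Since $f\leq\nF A^2$ initially, each loop ends within $n^2/\rho^2$ sweeps. The matrix that reaches step~III is orthogonally similar to $A$, hence normal, and the assumption on that step concludes the proof.
\end{proof}

\end{document}
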